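# THE ENTROPY OF RANDOMLY PROJECTED POLYTOPES AND THE WORD LENGTH OF RANDOM ERROR-CORRECTING CODES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Donoho and Tanner [9] construct neighborly polytopes and real error-correcting codes by drawing an $n\times N$ Gaussian matrix $A$ and projecting the simplex $Q=T^{N-1}$ or the cross-polytope $Q=C^N$. We ask how many different objects this construction produces, and how many digits it takes to write one down.

Let $n/N\to\delta\in(0,1)$, and let $e^{N\Psi+o(N)}$ be the expected number of facets of $AQ$; the exponent $\Psi=\Psi(\delta;Q)$ is known explicitly. We prove an equipartition theorem: with probability tending to one, the face lattice that is drawn had probability
$$\exp\{-(\delta(1-\delta)\Psi+o(1))N^3\}$$
of being drawn. Also with probability tending to one, the smallest integer $n\times N$ matrix with the same face lattice has largest entry $\exp\{((1-\delta)\Psi+o(1))N\}$.

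For example, at rate $1/2$, an integer checksum matrix of the same shape that corrects every error pattern corrected by $A$ needs words of about $0.439N$ bits, and such words suffice. The results are asymptotic and concern the whole face lattice.

**Keywords.** Gaussian polytopes, neighborly polytopes, error correction by linear programming, entropy, integer realizations

## 1. INTRODUCTION

Let $A$ be an $n\times N$ matrix with iid standard Normal entries and columns $a_1,\dots,a_N$. The bounds of [9] say *how many* faces of $Q$ survive projection by $A$. This paper measures the information in the list of *which* faces survive. The question has a geometric form and a coding form.

Throughout, $n/N\to\delta\in(0,1)$ and $m=N-n$. Logarithms are natural, and "whp" means with probability tending to one.

**1.1. The Supply of Polytopes.** Below the strong threshold $\rho_S$ of [7, 8], the polytope $AQ$ is highly neighborly whp, and [9] speaks of a vast supply of such polytopes. How vast is it? Face counts do not tell us, since very different polytopes can have equal face numbers.

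We find that sampling is spread almost evenly, on the logarithmic scale, over $\exp\{(\Theta+o(1))N^3\}$ combinatorial types, for an explicit constant $\Theta$.

**1.2. Integer Checksum Matrices.** Used as a checksum matrix, $A$ *corrects* a sign pattern $s\in\{0,\pm1\}^N$ if every error vector $x_0$ with those signs is the unique solution of
$$\min\|x\|_1\quad\text{subject to}\quad Ax=Ax_0.\tag{1.1}$$
These codes have real entries, and [9, §3.2] experiments with integer substitutes. Suppose that the substitute must correct everything that $A$ corrects. How large must its entries be?

The required word length is linear in the block length. Table 1 gives the slope.

| $\delta$ | $\Psi(\delta;T)$ | $\Theta(\delta;T)$ | bits$/N$ for $T$ | $\Psi(\delta;C)$ | $\Theta(\delta;C)$ | bits$/N$ for $C$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.151 | 0.014 | 0.197 | 0.166 | 0.015 | 0.216 |
| 0.2 | 0.263 | 0.042 | 0.304 | 0.302 | 0.048 | 0.349 |
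| 0.5 | 0.446 | 0.112 | 0.322 | 0.608 | 0.152 | 0.439 |

TABLE 1. Rounded values of the facet exponent (1.2), the entropy constant $\Theta=\delta(1-\delta)\Psi$, and the word-length slope $(1-\delta)\Psi/\log2$. No proof uses these numerical values.

**1.3. Where the Formula Comes From.** Here is the heuristic. The face lattice depends only on the row space of $A$, which has $nm$ degrees of freedom. With $K$ facets, a perturbation of size about $1/K$ should destroy one of them. This suggests that a typical lattice has probability $K^{-nm}$.

The difficulty is that a set can be thin in one direction and wide in all the others. We must show that the facets about to be destroyed constrain nearly all $nm$ directions. Moment calculations involving order $N^2$ facets seem out of reach, but a calculation with *two* facets turns out to suffice. Each constraint is a rank-one matrix $uz^T$. In suitable coordinates, the overlaps between two constraints have exactly the small-overlap tail exponent of uniform random vectors, and this forces the constraints to span almost everything.

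**1.4. Plan.** Section 2 states the main results. Section 3 draws consequences and compares them with earlier work. Sections 4–7 and the appendix contain the proofs.

**1.5. Counting Facets.** Let $\Sigma=\{1\}$ if $Q=T^{N-1}$ and $\Sigma=\{\pm1\}$ if $Q=C^N$. Write $\varphi,\Phi$ for the Normal density and distribution function, and put
$$I_h=\{x\in\mathbb R:\varsigma x<h\text{ for all }\varsigma\in\Sigma\},\qquad\Gamma(h)=\int_{I_h}\varphi .$$
Define $\Psi_0(\delta;Q)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log|\Sigma|$ and
$$\Psi(\delta;Q)=\Psi_0(\delta;Q)+\max_h\Big\{(1-\delta)\log\Gamma(h)-\frac{\delta h^2}{2}\Big\}.\tag{1.2}$$
The expected number of facets of $AQ$ is $e^{N\Psi+o(N)}$. This is known; see [23, 7, 8, 18], and [4] for other regimes. We write $K=e^{N\Psi}$.

## 2. MAIN RESULTS

**2.1. Equipartition.** The *type* $\mathcal L(A;Q)$ is the labeled face lattice of $AQ$. It consists of the sets $\{x\in\operatorname{vert}Q:Ax\in P\}$, as $P$ runs over the faces of $AQ$. Multiplying $A$ on the left by an invertible matrix does not change it.

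Let $p(A;Q)$ be the probability that an independent Gaussian matrix has the same type as $A$.

**Theorem 2.1** (Equipartition of Face Lattices). *Let $n/N\to\delta\in(0,1)$, let $Q$ be $T^{N-1}$ or $C^N$, and let $A$ have iid standard Normal entries. Then*
$$-N^{-3}\log p(A;Q)\longrightarrow\Theta(\delta;Q):=\delta(1-\delta)\Psi(\delta;Q)>0$$
*in probability and in mean. In particular, $\mathcal L(A;Q)$ has Shannon entropy $(\Theta+o(1))N^3$.*

A lattice has at most $(2N)^{2N}$ labelings, so the same holds for unlabeled combinatorial types.

**2.2. Integer Realizations.** Let $\operatorname{ht}(A;Q)$ be the least $R$ such that some $n\times N$ integer matrix with entries in $[-R,R]$ has the same type as $A$.

**Theorem 2.2** (Word Length). *Under the assumptions of Theorem 2.1,*
$$N^{-1}\log\operatorname{ht}(A;Q)\longrightarrow(1-\delta)\Psi(\delta;Q)\quad\text{in probability.}$$

**2.3. The Two Underlying Estimates.** Both theorems follow from the next two statements, which have the same assumptions. Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will denote the Euclidean or Frobenius norm.

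**Proposition 2.3** (Stability). *Fix $\eta>0$. Whp, every $A'$ with $\|A'-A\|\le K^{-1}e^{-\eta N}$ has the same type as $A$.*

**Proposition 2.4** (No Short List Suffices). *Fix $\eta>0$. For any deterministic lists $\mathfrak L_N$ of at most $\exp\{(\Theta-\eta)N^3\}$ types, $\operatorname{Prob}\{\mathcal L(A;Q)\in\mathfrak L_N\}\to0$.*

Most of the work lies in Proposition 2.4.

## 3. COROLLARIES AND APPLICATIONS

Almost surely, each facet of $AQ$ contains the images of exactly $n$ vertices of $Q$. Suppose that each of these $n$-sets also labels a facet of an $n$-dimensional polytope $A'Q$. These facets of $A'Q$ form a family closed under adjacency, so they are all of its facets. Hence:

(F) *An $n\times N$ matrix that retains all facets of $AQ$ has the same type as $A$.*

**3.1. Digital Versions of a Random Code.** A pattern $s$ with support $F$ is corrected exactly when two conditions hold (see [6]):

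- the columns indexed by $F$ are independent;
- some $u$ satisfies $\langle u,a_i\rangle=s_i$ on $F$ and $|\langle u,a_j\rangle|<1$ off $F$.

For $|F|=n$, this says that $s$ labels a facet of $AC^N$.

**Q1:** *At what precision can a random checksum matrix be stored without losing any correctable pattern?*

*Corollary 3.1.* Let $A$ be as in Theorem 2.1, let $\Psi=\Psi(\delta;C)$, and fix $b>0$.

(a) If $b>(1-\delta)\Psi$, then whp some integer $n\times N$ matrix with entries bounded by $e^{bN}$ corrects every pattern that $A$ corrects. If $b<(1-\delta)\Psi$, then whp none does.

(b) Write $A=(A_1|A_2)$ with $A_1$ square, and round the systematic form $(I|A_1^{-1}A_2)$ by replacing each entry of $A_1^{-1}A_2$ with the nearest multiple of $e^{-bN}$. If $b>\Psi$, then whp no correctable pattern is lost. If $b<\Psi$, then whp some pattern is lost.

*Proof.* Part (a) is Theorem 2.2 together with (F).

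For (b), whp $\|A\|\le3\sqrt N$ and $\|A_1^{-1}\|\le N$. If $b>\Psi$, multiply the rounded matrix by $A_1$ and use Proposition 2.3. If $b<\Psi$, the rounded matrix lies in a fixed list of $\exp\{bNnm+o(N^3)\}$ matrices, so Proposition 2.4 and (F) apply. $\square$

Matrices with short entries can still be good codes; Bernoulli matrices are [19]. But Proposition 2.4 shows that, as distributions on types, the Bernoulli and Gaussian ensembles are asymptotically mutually singular.

**3.2. Neighborly Polytopes.**

**Q2:** *How does the supply produced by sampling compare with the total supply?*

*Corollary 3.2.* Let $n/N\to\delta\in(0,1)$ and $0<\rho<\rho_S(\delta;Q)$. For $Q=T$, let $M_N$ count the combinatorial types of simplicial $\lfloor\rho n\rfloor$-neighborly $n$-polytopes with $N$ vertices. For $Q=C$, count those that are centrally symmetric, centrally $\lfloor\rho n\rfloor$-neighborly, and have $2N$ vertices. Then
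$$\delta(1-\delta)\Psi-o(1)\le N^{-3}\log M_N\le\delta(1-\delta)\Psi_0+o(1).$$
In both cases $\Psi/\Psi_0\to1$ as $\delta\to1$.

*Proof.* By [7, 8], $AQ$ is such a polytope whp. Proposition 2.4 gives the lower bound.

The upper bound is the argument of Goodman–Pollack [15] and Alon [1]. Perturb a realization to be generic and normalize it to $(I|Y)$. Its type is determined by the signs of at most $\binom N{n+1}|\Sigma|^{n+1}$ determinants, of degree at most $n$ in $nm$ variables. By Warren's theorem [24], $k\ge l$ polynomials of degree at most $d$ in $l$ variables have at most $(4edk/l)^l$ strict sign patterns. Thus
$$\#\{\text{types of generic matrices}\}\le\exp\{(\delta(1-\delta)\Psi_0+o(1))N^3\}.\tag{3.1}$$

For the last claim, take $h=0$ in (1.2) for $T$, and $h=1-\delta$ for $C$. $\square$

**3.3. Comparison with Earlier Work.** We know of no earlier determination of the entropy or the integer height of a high-dimensional random polytope. The closest questions concern order types of random *planar* point sets: the precision needed to determine or realize them [5, 11], and their concentration on a vanishing fraction of all order types [14].

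For counting, Padrol [20] constructs $((N-1)/e^{3/2})^{n(N-n-1)/2}$ labeled neighborly polytopes for even $n$. In our regime the logarithm of this number has order $N^2\log N$. Padrol, Philippe and Santos [21] obtain $(N!)^{n-2\pm o(1)}$ polytopes for fixed $n>3$. Their polytopes are more neighborly than ours. The count in Corollary 3.2, however, reaches the order $N^3$ of the upper bound (3.1).

Several ingredients of the proof have precedents.

- The law of a single Gaussian facet is classical; see [4, 12].
- Leroux and Rademacher [18] count pairs of vertex-disjoint facets. We need pairs with every overlap.
- Upgrading a weak second-moment bound by concentration follows Frieze [13].
- The packing argument in Section 7 quantifies the fact that a convex set has few points with high-dimensional normal cones [2].
- The appendix observes a random vector through Gaussian noise, as in Eldan's stochastic localization; see [10].

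Unlike the bounds in [9], our error terms are not made effective at finite $N$.

## 4. ANALYSIS OF ONE FACET

We write $X\preceq Y$ for $X\le e^{o(N)}Y$. The letter $c$ denotes positive constants that may depend on fixed parameters. We use freely that whp the singular values of $A$ lie in $[c\sqrt N,3\sqrt N]$.

**4.1. The Limiting Profile.** The function maximized in (1.2) is strictly concave. Its maximizer $t>0$ solves $\delta t\,\Gamma(t)=(1-\delta)|\Sigma|\varphi(t)$. Put
$$G(y)=\Phi(y)+\varphi(y)/t,\qquad Z=\Gamma(t)+|\Sigma|\varphi(t)/t=|\Sigma|G(t)-|\Sigma|+1 .$$
Then $\Gamma(t)=(1-\delta)Z$, and substitution in (1.2) gives
$$\Psi=\log Z+\delta\log(t\sqrt{2\pi}).\tag{4.1}$$
Since $G'(y)=\varphi(y)(1-y/t)$, the function $G$ has a strict global maximum at $t$. Comparison with $G(0)$ and $G(\infty)$ gives $Z>\max\{1,1/(t\sqrt{2\pi})\}$. Hence $\Psi>0$.

For $h>0$, take the measure with density $\varphi$ on $I_h$ and an atom of mass $\varphi(h)/t$ at each point of $h\Sigma$. Its total mass is at most $Z$. Let $\mu_h$ be its normalization, and put $\mu=\mu_t$. The atoms of $\mu$ have total mass $\delta$. Integration by parts shows that $\mu$ has mean $0$ and variance $1-\delta$.

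**4.2. Conditioning on a Null Vector.**

**Lemma 4.1.** *Let $M$ be a standard Gaussian linear map from a Euclidean space to $\mathbb R^k$, where $k\le N$, and let $W$ be a subspace of dimension $k+1$. Let $z$ be a unit vector in $W\cap\ker M$, with random sign. Independently of $M$, let $\tilde z$ be uniform on the unit sphere of $W$, and put $\tilde M=M(I-\tilde z\tilde z^T)$. For fixed $\eta,L>0$ and large $N$, every event $\mathcal E$ satisfies*
$$\operatorname{Prob}\{(M,z)\in\mathcal E\}\le e^{\eta N}\operatorname{Prob}\{(\tilde M,\tilde z)\in\mathcal E\}+e^{-LN}.$$

**Proof.** The restrictions of $M$ and $\tilde M$ to $W$ are invariant under orthogonal maps of $W$. Their Gram matrices are Wishart with $k+1$ and $k$ degrees of freedom respectively. Their restrictions to $W^\perp$ are standard Gaussian, independently of the restrictions to $W$.

Comparing Wishart densities, the first law has density $J$ with respect to the second, where $J$ is proportional to the absolute determinant of a $k\times k$ Gaussian matrix. That determinant is a product of independent variables $\chi_1,\dots,\chi_k$, so $\mathbb EJ^j\le N^{O_j(1)}$ for each fixed $j$. Split according to whether $J\le e^{\eta N}$, and take $j$ large. $\square$

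We only sum over $e^{O(N)}$ events at a time. So in proving a bound $\preceq e^{aN}$, we may replace $(M,z)$ by $(\tilde M,\tilde z)$. We call this *planting* $z$.

**4.3. Regular Facets.** From now on a *pattern* is a vector $s\in(\Sigma\cup\{0\})^N$ whose support $F$ has size $n$. Put
$$W_s=\{y\in\mathbb R^F:\langle y,s\rangle=0\}.$$
Let $\sigma_s$ be the least singular value of $A|_{W_s}$, and let $V_s$ be the $(n-1)$-volume of $\operatorname{conv}\{s_ia_i:i\in F\}$. Write $\bar V=\mathbb EV_s$.

Both $\sigma_s$ and $V_s$ depend only on the $n\times(n-1)$ Gaussian matrix $A|_{W_s}$. The distance from one of its columns to the span of the others is $\chi_2$-distributed, and $V_s$ is proportional to a product of independent $\chi_2,\dots,\chi_n$. Therefore
$$\mathbb E\sigma_s^{-1}\le2n,\qquad\mathbb E(V_s/\bar V)^2+\mathbb E(\bar V/V_s)\le N^{O(1)}.\tag{4.2}$$

Let $u$ be a randomly signed unit normal to $AW_s$, and put $\xi=A^Tu$. Then $\xi$ is standard Gaussian in $W_s^\perp$ and independent of $A|_{W_s}$. Thus $\xi_F=hs_F$ with $h\sim N(0,1/n)$, and the other $m$ coordinates are independent standard Normals.

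The pattern $s$ is a facet with outer normal $u$ exactly when $\xi_j\in I_h$ for all $j\notin F$. So the expected number of facets is
$$2\binom Nn|\Sigma|^n\,\mathbb E\,\Gamma(h)^m=Ke^{o(N)}.\tag{4.3}$$
For a facet $s$, we write $u_s,\xi_s,h_s$ for the data of its outer normal.

Call a facet *$\varepsilon$-regular* if the following hold:

- **(R1)** $|h_s-t|\le\varepsilon$, and the empirical law of the coordinates of $\xi_s$ is within $\varepsilon$ of $\mu$ in quadratic Wasserstein distance.
- **(R2)** $\sigma_s\ge e^{-\varepsilon N}$ and $|\log(V_s/\bar V)|\le\varepsilon N$.
- **(R3)** $\|A\|\le3\sqrt N$.

**Lemma 4.2.** *For fixed $\varepsilon>0$, the expected number of facets that are not $\varepsilon$-regular is $\preceq Ke^{-cN}$.*

**Proof.** Choose $s$ uniformly and condition on its being a facet. Its signs are iid uniform on $\Sigma$. The density of $h$ is proportional to $e^{-nh^2/2}\Gamma(h)^m$, so $h$ concentrates exponentially at $t$. Given $h$, the coordinates off $F$ are iid Normals conditioned on $I_h$. Their empirical distribution function and second moment concentrate exponentially. This gives (R1).

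Condition (R2) follows from (4.2) and Markov's inequality. For (R3), use $\|A\|^2\le|\xi|^2+\|(I-uu^T)A\|^2$. The last matrix is independent of $\xi$, and its norm exceeds $2.5\sqrt N$ with exponentially small probability. $\square$

**4.4. Proof of Proposition 2.3.** If a unit vector $u'$ is orthogonal to $(A+\Delta)W_s$, its component in $u_s^\perp=AW_s$ has length at most $\|\Delta\|/\sigma_s$. Hence
$$\min_\pm|u'\mp u_s|\le2\|\Delta\|/\sigma_s.\tag{4.4}$$

For a facet $s$, let $\gamma_s$ be the minimum of $1$ and all the gaps $h_s-\varsigma\xi_{s,j}$, for $j\notin F$ and $\varsigma\in\Sigma$. Suppose that $\|A\|\le3\sqrt N$ and $\|\Delta\|<\sigma_s\gamma_s/(18\sqrt N)$. Then $A+\Delta$ is injective on $W_s$. By (4.4), with the appropriate sign of $u'$, the vector $\xi_s$ moves by at most $9\sqrt N\|\Delta\|/\sigma_s<\gamma_s/2$. So $s$ remains a facet.

Replace $\Gamma(h)^m$ by $mx\,\Gamma(h)^{m-1}$ in (4.3). This shows that the expected number of facets with $\gamma_s\le x$ is $\preceq Kx$, uniformly in $x>0$. By independence and (4.2), the same bound holds for facets with $\sigma_s\gamma_s\le x$.

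Take $x=18\sqrt NK^{-1}e^{-\eta N}$. Whp there is no such facet, and (F) finishes the proof. $\square$

## 5. ANALYSIS OF TWO FACETS

Let $\varepsilon_N\to0$, and let $\mathcal R$ be the set of $\varepsilon_N$-regular facets. For two facets $s,s'$, define
$$\omega=\langle u_s,u_{s'}\rangle,\qquad q=\frac{\langle\xi_s,\xi_{s'}\rangle}{|\xi_s||\xi_{s'}|},\qquad\kappa=\frac{|F\cap F'|}n .$$

**Lemma 5.1.** *Fix $\eta\in(0,1)$.*

*(a) For some $\theta>0$ and all large $N$, each $s\in\mathcal R$ has at most $e^{\eta N}$ partners $s'\in\mathcal R$ with $|\omega|>1-\theta$.*

*Now fix any $\theta\in(0,1)$, and count only pairs of facets that both satisfy (R1) and have $|\omega|\le1-\theta$.*

*(b) The expected number with $\max\{|\omega|,|q|,|\kappa-\delta|\}>\eta$ is $\preceq K^2e^{-cN}$.*

*(c) For some $a_0>0$ and each $a\in[0,a_0]$, the expected number with $|q|\ge a$ is $\preceq K^2e^{-(1-\eta)na^2/2}$.*

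**Proof.** Write $\xi,\xi',h'$ for $\xi_s,\xi_{s'},h_{s'}$.

*Nearly parallel facets.* If $\pm\omega>1-\theta$, then (R3) gives $|\xi'\mp\xi|^2\le18\theta N$. So at most $18\sqrt\theta N$ coordinates of $\xi'\mp\xi$ exceed $\theta^{1/4}$ in size.

For small $\theta$, any other $i\in F'$ with $s_i'\ne\pm s_i$ lies outside $F$ and satisfies $\big||\xi_i|-t\big|\le2\theta^{1/4}$. By (R1), there are $O(\theta^{1/4})N+o(N)$ such indices. Hence $s'$ differs from $\pm s$ in $O(\theta^{1/4})N$ places. This proves (a).

*A formula for the second facet.* Fix $s$ and plant $u$. Then $A=u\xi^T+B$, where $B$ is a standard Gaussian map into $u^\perp$, independent of $\xi$. Condition on $u$ and on a vector $\xi$ satisfying (R1).

For $s'\ne\pm s$, the space $W'=W_{s'}\cap\xi^\perp$ almost surely has dimension $n-2$. Let $v\in u^\perp$ be a randomly signed unit normal to $BW'$. Then $g=B^Tv$ is standard Gaussian in
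$$W'^\perp=\operatorname{span}(s',\xi_{F'})\oplus\mathbb R^{[N]\setminus F'}.$$
The outer normal of $s'$ lies in $\operatorname{span}(u,v)$. At the cost of a factor $2$ for the sign of $v$, it equals $\omega u+\beta v$ with $\beta=\sqrt{1-\omega^2}$. Thus $\xi'=\omega\xi+\beta g$.

Change variables from $g$ to $(\omega,h',(\xi'_j)_{j\notin F'})$. The Jacobian is $|s'\wedge\xi_{F'}|\,\beta^{-m-4}$. Let $\mathcal E$ be a set of data on which $|\omega|\le1-\theta$ and $\xi'$ satisfies (R1). The expected number of facets $s'$ with data in $\mathcal E$ is then at most $O(N)\sup_{\omega,h'}S$, where
$$S=\sum_{s'}\int_{I_{h'}^m}(2\pi\beta^2)^{-m/2}\exp\Big(-\frac{|\xi'-\omega\xi|^2}{2\beta^2}\Big)\mathbf 1_{\mathcal E}\prod_{j\notin F'}d\xi_j'.\tag{5.1}$$
Here $\xi'_i=h's'_i$ on $F'$. Summing over the first facet contributes a further factor $Ke^{o(N)}$. We bound $S$ in two ways.

*First bound.* Drop the indicator and the constraint $|F'|=n$, giving each index of $F'$ the weight $1/(t\sqrt{2\pi})$. The sum factorizes:
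$$S\le(t\sqrt{2\pi})^n\prod_{i=1}^NZ_{\omega,h'}(\xi_i),\qquad Z_{\omega,h}(x)=\sum_{\varsigma\in\Sigma}G\Big(\frac{h-\varsigma\omega x}\beta\Big)-|\Sigma|+1 .$$
Since $G$ is maximal only at $t$, we have $0<Z_{\omega,h}(x)\le Z$. If $\omega\ne0$, equality holds for at most one $x$.

By compactness, for each $\eta'>0$ we get $\int Z_{\omega,t}\,d\mu\le Z-c$ on $\eta'\le|\omega|\le1-\theta$. On this range $Z_{\omega,h}(x)$ is uniformly Lipschitz in $(h,x)$. The arithmetic–geometric mean inequality, (R1) and (4.1) now give
$$S\preceq Ke^{-cN}\qquad(|\omega|\ge\eta').\tag{5.2}$$

*Second bound.* Rewrite (5.1) as an expectation over $\xi'$ with iid coordinates of law $\mu_{h'}$, taking $F'$ to be the set of coordinates that fall on atoms. On $\mathcal E$, both $|\xi|^2$ and $|\xi'|^2$ equal $m+o(N)$. By (4.1),
$$S\preceq K\,\mathbb E\big[e^{m\Lambda(\omega,q)};\mathcal E\big],\qquad\Lambda(\omega,q)=-\tfrac12\log(1-\omega^2)+\frac{\omega(q-\omega)}{1-\omega^2}.\tag{5.3}$$
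Since $\partial_\omega\Lambda=(q-\omega)(1+\omega^2)/(1-\omega^2)^2$, we have $\Lambda\le-\frac12\log(1-q^2)$. Also $\Lambda\le2|\omega|$ when $|\omega|\le1/2$.

Let $L_h$ be the log-Laplace transform of $\mu_h$. For $h$ near $t$, it satisfies $|L_h(y)|=O(1+y^2)$. So (R1) gives, for fixed $\lambda$,
$$\frac1N\sum_iL_{h'}(\lambda\xi_i)\to\int L_t(\lambda x)\,d\mu(x).$$
As $\lambda\to0$, the right side is $\frac12(1-\delta)^2\lambda^2+o(\lambda^2)$. Chernoff's inequality with $\lambda=\pm a/(1-\delta)$ yields
$$\operatorname{Prob}\{|q|\ge a,\ \mathcal E\}\preceq e^{-(1-o_a(1))Na^2/2},\tag{5.4}$$
where $o_a(1)\to0$ as $a\to0$. Under the same law, $n\kappa$ is Binomial$(n,\delta+o(1))$.

*Conclusion.* In (5.3), the event $\max\{|q|,|\kappa-\delta|\}>\eta$ has probability $\preceq e^{-c_1N}$ for some $c_1>0$. Choose $\eta'<\min\{\eta,c_1/4,1/2\}$. Use (5.3) for $|\omega|\le\eta'$ and (5.2) otherwise. This proves (b).

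For (c), choose $a_1>0$ small and divide $a\le|q|\le a_1$ into short intervals. By (5.3) and (5.4), the values $|q|\approx b$ contribute to $\log(S/K)$ at most
$$-\tfrac m2\log(1-b^2)-(1-o_b(1))\tfrac N2b^2+o(N)\le-(1-\eta)\tfrac n2b^2+o(N).$$
The range $|q|>a_1$ is covered by (b), and is absorbed once $a_0$ is small. $\square$

**Lemma 5.2.** *If $\varepsilon_N\to0$ slowly enough, then whp $|\mathcal R|\ge Ke^{-2\varepsilon_NN}$.*

**Proof.** First we show that $\log\operatorname{vol}(AQ)$ concentrates. Fix all rows of $A$ but one. The volume is the integral, over the fibers in $Q$ of the fixed rows, of the oscillation of the remaining row on the fiber. It is therefore a seminorm in the remaining row.

A nonzero seminorm $\phi$ of a Gaussian vector satisfies $\operatorname{Prob}\{\phi\le x\,\mathbb E\phi\}=O(x)$, with an absolute constant [17]. Together with Markov's inequality, this bounds $\mathbb E\exp(\frac12|\log\phi-\mathbb E\log\phi|)$ by an absolute constant. By Jensen's inequality, the row-exposure martingale of $\log\operatorname{vol}(AQ)$ has increments with uniformly bounded conditional exponential moments. Hence, for each $\eta>0$,
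$$\operatorname{Prob}\{|\log\operatorname{vol}(AQ)-\mathbb E\log\operatorname{vol}(AQ)|>\eta N\}\le2e^{-cN}.\tag{5.5}$$

Next, $\operatorname{vol}(AQ)=n^{-1}\sum_sd_sV_s$, where $d_s\le\|A\|$ is the distance from the image of the centroid of $Q$ to the hyperplane of the facet $s$. For an $\varepsilon$-regular facet, $|d_s-t|\le2\varepsilon$.

For slowly vanishing $\varepsilon_N$, Lemma 4.2 gives $\mathbb E|\mathcal R|=Ke^{o(N)}$. Parts (a) and (c) of Lemma 5.1 give $\mathbb E|\mathcal R|^2\preceq K^2$. By the Paley–Zygmund inequality,
$$\operatorname{vol}(AQ)\ge K\bar Ve^{-o(N)}$$
with probability at least $e^{-o(N)}$. By (5.5), a bound of this form then holds whp.

Now fix $\varepsilon>0$ and work on the event (R3). By Lemma 4.2, (4.2) and the Cauchy–Schwarz inequality, the facets that are not $\varepsilon$-regular contribute expected volume $\preceq K\bar Ve^{-cN}$. So whp the $\varepsilon$-regular facets carry at least half the volume. By (R2), there are at least $Ke^{-2\varepsilon N}$ of them. A diagonal choice of $\varepsilon_N$ finishes the proof. $\square$

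We fix such a sequence $\varepsilon_N$ from now on.

## 6. ANALYSIS OF FRAGILE FACETS

It suffices to prove Proposition 2.4 with $N+1$ columns. Let $A^+=(a_0|A)$, where $a_0$ is an independent Gaussian column. Fix $\zeta\in(0,\Psi)$ and put
$$r=K^{-1}e^{\zeta N},\qquad\mathcal F=\{s\in\mathcal R:0<h_s-\langle u_s,a_0\rangle<r\}.$$
The members of $\mathcal F$ are facets for $A^+$ that narrowly miss the new vertex. We call them *fragile*.

Extend $s$ to $s^+$ by $s_0^+=1$, and let $W_s^+=\{y\in\mathbb R^{F\cup\{0\}}:\langle y,s^+\rangle=0\}$. Since $A$ maps $W_s$ bijectively onto $u_s^\perp$, there is a unique unit vector $z_s\in W_s^+$ with $A^+z_s\in\mathbb Ru_s$ and $z_{s,0}>0$. Taking the inner product with $u_s$ gives, for $s\in\mathcal F$,
$$A^+z_s=-z_{s,0}\big(h_s-\langle u_s,a_0\rangle\big)u_s,\qquad|A^+z_s|\le r.\tag{6.1}$$

**Lemma 6.1.** *(a) Whp, $|\mathcal F|\ge e^{\zeta N-o(N)}$.*

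*(b) For each $\eta\in(0,1)$ there is $a_0>0$ such that, for fixed $a,b\in[0,a_0]$,*
$$\mathbb E\,\#\{(s,s')\in\mathcal F^2:|q|\ge a,\ |\langle z_s,z_{s'}\rangle|\ge b\}\preceq e^{2\zeta N}e^{-(1-\eta)(na^2+mb^2)/2}.$$

**Proof.** Choose $\theta$ in Lemma 5.1(a) so that each regular facet has at most $e^{\zeta N/2}$ nearly parallel partners.

(a) Given $A$, the mean of $|\mathcal F|$ is $f=(1+o(1))\varphi(t)r|\mathcal R|$. By Lemma 5.2, $f\ge e^{\zeta N-o(N)}$ whp. Split the conditional second moment into three parts.

- Pairs with $|\omega|\le\eta$ contribute at most $(1+O(\eta)+o(1))f^2$, by the formula for the bivariate Normal density.
- Pairs with $\eta<|\omega|\le1-\theta$ contribute $O(r^2)$ each. By Lemma 5.1(b), their total is $o(f^2)$ whp.
- The remaining pairs contribute at most $fe^{\zeta N/2}=o(f^2)$.

Apply Chebyshev's inequality and let $\eta\to0$.

(b) Fix a small $\eta'>0$. Nearly parallel pairs contribute $\preceq e^{3\zeta N/2}$. The other pairs with $\kappa>\delta+\eta'$ contribute $\preceq e^{2\zeta N-cN}$. Both terms are absorbed when $a_0$ is small.

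For the remaining pairs, plant $u$ as in Section 5, and then plant $v$. Condition on $u,v$ and the two rows $u^TA^+$ and $v^TA^+$. These determine $\omega$ and $q$. They also determine whether $s$ and $s'$ are facets satisfying (R1) with gaps in $(0,r)$. By Lemma 5.1(c), the expected number of such pairs with $|q|\ge a$ is
$$\preceq r^2K^2e^{-(1-\eta)na^2/2}.\tag{6.2}$$

The rest of $A^+$ is a standard Gaussian map $B'$ into the $(n-2)$-dimensional space $\{u,v\}^\perp$. The vector $z_s$ spans $U\cap\ker B'$, where
$$U=\{y\in W_s^+:v^TA^+y=0\}.$$
This space has dimension $n-1$ and is fixed by the conditioning. Likewise, $z_{s'}$ spans $U'\cap\ker B'$ for a fixed $(n-1)$-dimensional space $U'\subset W_{s'}^+$.

Plant $z=\pm z_s$, and let $k$ be its orthogonal projection onto $U'$. Then $|k|^2$ is at most the squared length of $z$ on $(F\cap F')\cup\{0\}$. The latter has mean at most $(n\kappa+1)/(n-1)$. By concentration on the sphere, $|k|^2\le\delta+2\eta'$ except with probability $e^{-cN}$.

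Given $z$, the rows of $B'|_{U'}$ are independent with covariance $I-kk^T$. So $z_{s'}$ is proportional to $(I-kk^T)^{-1/2}y$, with $y$ uniform on the unit sphere of $U'$. That vector has length at least $1$, whence
$$|\langle z_s,z_{s'}\rangle|\le\frac{|\langle k,y\rangle|}{\sqrt{1-|k|^2}}.$$
By the spherical cap bound, the probability that this is at least $b$ is at most
$$2\exp\Big(-\frac{(n-1)b^2}2\cdot\frac{1-|k|^2}{|k|^2}\Big).$$

Since $n(1-\delta)/\delta\sim m$, a small choice of $\eta'$ makes the total conditional probability $\preceq e^{-(1-\eta)mb^2/2}+e^{-cN}$. The last term is absorbed for small $a_0$. Multiply by (6.2). $\square$

The coefficients $n$ and $m$ in Lemma 6.1(b) are the dimensions of the row space and the kernel of $A$. The next lemma depends on this exact agreement.

**Lemma 6.2.** *Fix $\varepsilon\in(0,1)$ and let $\ell=\lfloor(1-\varepsilon)nm\rfloor$. Whp there are $\ell$ fragile facets whose matrices $u_sz_s^T$, together with $0$, span a simplex of $\ell$-dimensional volume at least $N^{-4\ell}$.*

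**Proof.** Let $P$ be the orthogonal projection onto $\ker A^+$. By (6.1), whp $|Pz_s-z_s|\le r$ for all $s\in\mathcal F$. Put $M=N+1$ and
$$w_s=(w_{s,1},w_{s,2})=\Big(\sqrt n\,\frac{\xi_s}{|\xi_s|},\ \sqrt{m+1}\,\frac{Pz_s}{|Pz_s|}\Big)\in\operatorname{range}(A^T)\oplus\ker A^+ .$$
This is a vector of length $\sqrt M$ in a space of dimension $M$.

By the Cauchy–Schwarz inequality, $\langle w_s,w_{s'}\rangle\ge aM$ implies
$$nq^2+m\langle z_s,z_{s'}\rangle^2\ge a^2M-o(N).$$
Cover this region by finitely many of the regions in Lemma 6.1(b), with corners on a slightly smaller ellipse. Apply Markov's inequality and divide by $|\mathcal F|^2$, using Lemma 6.1(a). For each $\eta>0$ and each sufficiently small fixed $a$, we find that whp the fraction of such pairs in $\mathcal F^2$ is $\preceq e^{-(1-\eta)a^2M/2}$.

Diagonalize over rational $\eta$ and $a$. This gives events of probability tending to one on which the uniform law on $(w_s)_{s\in\mathcal F}$ satisfies the hypothesis of Lemma 8.1 uniformly. So whp no subspace of dimension less than $\ell$ lies within distance $1$ of all the matrices $w_{s,1}w_{s,2}^T$.

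The linear map $Y\mapsto A^TYP$ has norm at most $3\sqrt N$. It sends $u_sz_s^T$ to $w_{s,1}w_{s,2}^T$ times a factor of at least $c/\sqrt N$. Consequently, no subspace of dimension less than $\ell$ lies within $N^{-2}$ of all the $u_sz_s^T$.

Choose $\ell$ of these matrices greedily, each at distance at least $N^{-2}$ from the span of its predecessors. The resulting simplex has volume at least $N^{-2\ell}/\ell!\ge N^{-4\ell}$. $\square$

## 7. ANALYSIS OF THE PROBABILITY OF A TYPE

**7.1. Proof of Proposition 2.4.** Fix $\varepsilon\in(0,1)$ and an integer $J\ge2$, and take $\zeta=\Psi/(J+3)$. We work in the space of $n\times(N+1)$ matrices, of dimension $D=n(N+1)$.

Let $\mathcal G$ be the set of matrices $X$ that have $|X|\le N^2$ and satisfy the conclusion of Lemma 6.2. Then $A^+\in\mathcal G$ whp. Write $\mathcal S(X)$ for the simplex in that lemma; it lies in the unit ball. Let $\mathcal G_L$ be the set of members of $\mathcal G$ of a given type $L$.

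*A supporting inequality.* We claim that if $X$ and $X+\Delta$ lie in $\mathcal G_L$ and $|\Delta|\le2e^{-\zeta N}$, then
$$\langle\Delta,\nu\rangle\le r+2e^{\varepsilon_NN}|\Delta|^2\qquad\text{for all }\nu\in\mathcal S(X).\tag{7.1}$$
It suffices to treat a vertex $\nu=u_sz_s^T$. The pattern $s$ is also a facet for $X+\Delta$; let $u'$ be its outer unit normal there.

By (4.4) and (R2), $u'$ is within $2e^{\varepsilon_NN}|\Delta|$ of $u_s$ or of $-u_s$. The second case is impossible for large $N$. Indeed, the image of the centroid of the original $Q$ lies at distance $t+o(1)$ beneath this facet for $X$, and it cannot lie beyond the facet for $X+\Delta$.

The vertex with index $0$ lies beneath the facet for $X+\Delta$, so $\langle u',(X+\Delta)z_s\rangle\le0$. By (6.1), $\langle u',\Delta z_s\rangle\le r$. Replacing $u'$ by $u_s$ gives (7.1).

*Packing at one scale.* Put $\rho_j=e^{-j\zeta N}$. For $1\le j<J$ and large $N$, the choice of $\zeta$ gives $\rho_{j+1}^2>4\rho_jr$.

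Let $\mathcal Y\subset\mathcal G_L$ be $\rho_{j+1}$-separated and contained in a ball of radius $\rho_j$. We show that the $(\rho_{j+1}/8)$-neighborhoods of the simplices $X+\rho_j\mathcal S(X)$, for $X\in\mathcal Y$, are disjoint.

Suppose that those of $X$ and $X'=X+\Delta$ meet. Then $\Delta=\rho_j(\nu-\nu')+e$, where $\nu\in\mathcal S(X)$, $\nu'\in\mathcal S(X')$ and $|e|\le|\Delta|/4$. Take the inner product with $\Delta$, and apply (7.1) at both $X$ and $X'$:
$$|\Delta|^2\le2\rho_jr+4\rho_je^{\varepsilon_NN}|\Delta|^2+\tfrac14|\Delta|^2\le2\rho_jr+\tfrac12|\Delta|^2 .$$
So $|\Delta|^2\le4\rho_jr$, which contradicts the separation.

Each neighborhood has volume at least $\rho_j^\ell\rho_{j+1}^{D-\ell}e^{-O(N^2\log N)}$, and all of them lie in a ball of radius $3\rho_j$. Therefore
$$|\mathcal Y|\le(\rho_j/\rho_{j+1})^{D-\ell}e^{O(N^2\log N)}.\tag{7.2}$$

*Iteration.* Cover $\mathcal G_L$ by $\rho_1^{-D}e^{O(N^2\log N)}$ balls of radius $\rho_1$. Refine the cover $J-1$ times, applying (7.2) to maximal separated sets. The final balls, of radius $\rho_J$, have total volume at most $(\rho_J/\rho_1)^\ell e^{o(N^3)}$.

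The Gaussian density is at most $1$. So, uniformly in $L$,
$$\operatorname{Prob}\{A^+\in\mathcal G_L\}\le\exp\Big\{-\Big(\frac{J-1}{J+3}(1-\varepsilon)\Theta-o(1)\Big)N^3\Big\}.$$
Take $J$ large and $\varepsilon$ small in terms of $\eta$, and sum over the types in the list. $\square$

**7.2. Proof of Theorem 2.1.** At most $e^{(\Theta-\eta)N^3}$ types have probability at least $e^{-(\Theta-\eta)N^3}$. So Proposition 2.4 gives $-\log p\ge(\Theta-\eta)N^3$ whp.

For the converse, put $\lambda=K^{-1}e^{-\eta N}$. Suppose that $A=(A_1|A_2)$ satisfies the conclusion of Proposition 2.3, together with $\|A\|\le3\sqrt N$ and $\|A_1^{-1}\|\le N$. This holds whp.

Choose any $A_1'$ entrywise within $N^{-3}$ of $A_1$. Then $H=A_1'A_1^{-1}$ satisfies $\|H-I\|\le1/2$. Next choose any $A_2'$ entrywise within $\lambda/(2N)$ of $HA_2$. The matrix $A'=(A_1'|A_2')$ satisfies $\|H^{-1}A'-A\|\le\lambda$, so it has the same type as $A$.

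The Gaussian density on this set of matrices is at least $e^{-O(N^2)}$. Hence $p\ge\lambda^{nm}e^{-O(N^2\log N)}$. Letting $\eta\to0$ proves convergence in probability.

For any distribution on $R$ points, $\operatorname{Prob}\{-\log p>\log R+x\}\le e^{-x}$. With (3.1), this makes $N^{-3}\log p$ uniformly integrable, and convergence in mean follows. $\square$

**7.3. Proof of Theorem 2.2.** At most $(2R+1)^{nN}$ integer matrices have entries in $[-R,R]$. Proposition 2.4 therefore gives the lower bound.

For the upper bound, let $E$ be the row space of $A$. Put $\lambda=K^{-1}e^{-\eta N}$ and $R=\lambda^{-m/N}e^{\eta N}$. Give $\mathbb R^N$ the Euclidean norm
$$|y|_*^2=R^{-2}|P_Ey|^2+(\lambda R)^{-2}|P_{E^\perp}y|^2 .$$
A vector $k$ of dual norm at most $N$ satisfies $|k|\le N/(\lambda R)$ and $|P_Ek|\le N/R$.

For fixed $k\ne0$, the ratio $|P_Ek|^2/|k|^2$ has law Beta$(n/2,m/2)$. So $\operatorname{Prob}\{|P_Ek|\le x|k|\}\le e^{O(N)}x^n$. Summing over dyadic shells, the expected number of nonzero integer vectors of dual norm at most $N$ is at most
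$$e^{O(N)}(N/R)^n\big(N/(\lambda R)\big)^m=e^{O(N\log N)-\eta N^2}\to0 .$$

Banaszczyk's theorem [3] states that the covering radius of a lattice of rank $N$, times the length of the shortest nonzero dual vector, is at most $N/2$. So whp every point of $\mathbb R^N$ is within $|\cdot|_*$-distance $1$ of $\mathbb Z^N$.

Apply this to each row of $NRA$. We obtain an integer matrix $A'=NRA+X+Y$, where the rows of $X$ lie in $E$ and
$$\|X\|\le\sqrt NR,\qquad\|Y\|\le\sqrt N\lambda R .$$
Whp the least singular value of $A$ is at least $1$. Then $X=NRHA$ with $\|H\|\le1/2$, and
$$A'=NR(I+H)(A+\Delta),\qquad\|\Delta\|\le\lambda .$$
By Proposition 2.3, whp $A'$ has the same type as $A$. Its entries are $O(N^{3/2}R)$. Let $\eta\to0$. $\square$

## 8. APPENDIX: SPHERICAL OVERLAPS LEAVE FEW BILINEAR RELATIONS

**Lemma 8.1.** *Along a sequence $M\to\infty$, let $w=(w_1,w_2)$ be a finitely supported random vector of length $\sqrt M$ in an $M$-dimensional Euclidean space $E_1\oplus E_2$. Let $w'$ be an independent copy. Suppose that for each $\eta>0$ there is $a_0>0$ such that, for every fixed $a\in[0,a_0]$,*
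$$\operatorname{Prob}\{\langle w,w'\rangle\ge aM\}\le e^{-(1-\eta)a^2M/2+o(M)}.\tag{8.1}$$
*Then for each $\varepsilon>0$ and all large $M$, no subspace of $E_1\otimes E_2$ of codimension at least $\varepsilon M^2$ lies within distance $1$ of every value of $w_1w_2^T$.*

**Proof.** Let $g$ be an independent standard Gaussian vector, and put $y_\tau=\sqrt\tau\,w+g$. Let $\mathcal D(\tau)$ be the relative entropy of $y_\tau$ with respect to $N(0,(1+\tau)I)$.

*The noisy observation is nearly Gaussian.* By Jensen's inequality, $\mathcal D(\tau)$ is at most the logarithm of the second moment of the likelihood ratio. A Gaussian integral evaluates that logarithm as
$$\frac M2\log\frac{(1+\tau)^2}{1+2\tau}-\frac{M\tau^2}{1+2\tau}+\log\mathbb E\exp\Big(\frac{\tau(1+\tau)}{1+2\tau}\langle w,w'\rangle\Big).$$
Hence
$$\mathcal D(\tau)\le-\frac{M\tau^2}{2(1+2\tau)}+\log\mathbb Ee^{\tau\langle w,w'\rangle_+}.$$

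By (8.1), overlaps below $a_0M$ contribute at most $\exp\{M\tau^2/(2(1-\eta))+o(M)\}$ to the last expectation. Larger overlaps contribute $o(1)$ once $\tau<(1-\eta)a_0^2/2$. The two leading terms therefore cancel as $\eta,\tau\to0$. Given $\alpha\in(0,1)$, we can thus fix $\tau\in(0,\alpha^2)$ such that
$$\mathcal D(\tau)\le\alpha^2\tau^2M\quad\text{for large }M.\tag{8.2}$$

*The conditional mean is nearly linear.* Let $\hat w_\sigma=\mathbb E[w\mid y_\sigma]$ and $e(\sigma)=\mathbb E|w-\hat w_\sigma|^2$. We use two standard identities, the first from [16] and the second from [22]:
$$\frac d{d\sigma}I(w;y_\sigma)=\tfrac12e(\sigma),\qquad e'(\sigma)=-\mathbb E|\operatorname{Cov}(w\mid y_\sigma)|^2 .$$
We have $\mathcal D(\sigma)=\frac M2\log(1+\sigma)-I(w;y_\sigma)$. The linear estimator $\sqrt\sigma\,y_\sigma/(1+\sigma)$ has mean squared error $M/(1+\sigma)$. By orthogonality,
$$\mathcal D'(\sigma)=\tfrac12\,\mathbb E\Big|\hat w_\sigma-\frac{\sqrt\sigma}{1+\sigma}y_\sigma\Big|^2 .$$

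Now use (8.2) and $0\le e\le M$, and average over $[\tau/2,\tau]$. Some $\sigma$ in this interval satisfies both
$$\mathbb E\Big|\hat w_\sigma-\frac{\sqrt\sigma}{1+\sigma}y_\sigma\Big|^2\le12\alpha^2\tau M,\qquad\mathbb E|\operatorname{Cov}(w\mid y_\sigma)|^2\le6M/\tau .$$
The linear estimator differs from $\sqrt\sigma\,g$ by at most $\sigma^2M\le\alpha^2\sigma M$ in mean square. So $\mathbb E|\hat w_\sigma-\sqrt\sigma\,g|^2=O(\alpha^2\sigma M)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|\,\mathbb E[ww^T\mid y_\sigma]-\sigma gg^T\big|\le O(\alpha\sigma M)+\sqrt{6M/\tau},\tag{8.3}$$
with an absolute implied constant.

*Conclusion.* Suppose that a subspace as in the statement exists. Let $\Pi$ be the projection onto its orthogonal complement, of rank $k\ge\varepsilon M^2$. Then $|\Pi(w_1w_2^T)|\le1$ always, and the same bound holds after conditional expectation.

On the other hand, $\mathbb E|\Pi(g_1g_2^T)|^2=k$. A centered Gaussian vector $X$ satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. Applying this first in $g_1$ and then in $g_2$ gives $\mathbb E|\Pi(g_1g_2^T)|^4\le9k^2$. By Hölder's inequality, $\mathbb E|\Pi(g_1g_2^T)|\ge\sqrt k/3$.

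Apply $\Pi$ to the off-diagonal block in (8.3):
$$\sigma\sqrt\varepsilon\,M/3\le1+O(\alpha\sigma M)+\sqrt{6M/\tau}.$$
This is false when $\alpha$ is small in terms of $\varepsilon$ and $M$ is large. $\square$
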